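# How much underreporting can an INAR process hide?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bracher (Stat. Med. 2019) showed that an underreported Poisson INAR(1) process is compatible with every reporting probability above the one that generated it. We ask whether smaller values become possible when the latent process may be any count process. For INAR($p$) processes of Alzaid–Al-Osh type whose immigration has an exponential moment, they do not. For Poisson immigration and arbitrary lags we find the exact lower limit $q_*$. If these lags decay exponentially, there is a second, spectral threshold $q_0<q_*$. As the mean count $\mu$ grows, a series of bounded length excludes a given reporting probability below $q_0$, whereas excluding one strictly between $q_0$ and $q_*$ takes length $\exp\{\Theta(\mu)\}$.

## 1 Introduction

Fernández-Fontelo et al [8] estimate reporting probabilities from a hidden Poisson INAR(1) model. Bracher [2] pointed out that, under time-homogeneous underreporting, every larger probability fits equally well once geometric lags are allowed (see also [3]). The lower end of the resulting interval corresponds to the largest disease burden, and it was obtained within the class of geometric lags. Could a different latent process explain the same data with even more unreported cases? If not, how many observations are needed to establish this?

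We use the INAR model of Alzaid and Al-Osh [1], with infinitely many lags as in [2]:
$$X_t=\sum_{i\ge1}\alpha_i\circ X_{t-i}+W_t,\qquad \alpha_i\ge0,\quad 0<A=\sum_{i\ge1}\alpha_i<1. \tag{1}$$
The numbers $W_t$ of newborn individuals are i.i.d. with positive finite mean. Independently of everything else, an individual present at $t$ next appears at $t+i$ with probability $\alpha_i$, and never again with probability $1-A$. We take the stationary version and observe $\tilde X_t=q_X\circ X_t$, so that each appearance is reported independently with probability $q_X\in(0,1]$.

Call $q\in(0,1]$ *compatible* if $\{\tilde X_t\}$ has the law of $\{q\circ Z_t\}$ for some count process $\{Z_t\}$. Nothing is assumed about $\{Z_t\}$, not even stationarity.

Later work on underreported autoregressions, such as [4, 9], also specifies a latent model. The closest model-free result known to us is due to Yannaros [12]. He showed that the inverses of a thinned renewal process are renewal processes, and that outside the Cox case they all derive from one "top" process. Statements (A) and (B) below are counterparts for (1), where infinitely many renewal processes are superposed and cannot be told apart. The main results are (C) and (D), which show that the exact answer and the statistically attainable one differ.

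## 2 Two lower limits for the reporting probability

Let $u_h$ be the probability that an individual present at $t$ is present at $t+h$. Thus $u_0=1$, $u_h=\sum_{i=1}^h\alpha_iu_{h-i}$ and $\sum_hu_h=1/(1-A)$. Put $\rho_0=1$ and $\rho_h=q_Xu_h$ for $h\geq 1$. Under Poisson immigration, $\rho$ is the autocorrelation function of $\{\tilde X_t\}$. Solving the renewal equation with $\rho_h/q$ in place of $u_h$, $h\ge1$, gives candidate lags and their tails,
$$a_h(q)=\frac1q\Big\{\rho_h-\sum_{i=1}^{h-1}a_i(q)\rho_{h-i}\Big\},\qquad \tau_h(q)=1-\sum_{i=1}^ha_i(q). \tag{2}$$

Call $q$ *admissible* if all these numbers are non-negative. This condition is closed, holds at $q_X$, and forces $q\ge\max_{h\ge1}\rho_h$. It persists when $q$ increases, because a thinned renewal process is a renewal process. The admissible values therefore form an interval $[q_*,1]$ with $0<q_*\le q_X$. With $\mu=E\tilde X_t$, the following holds; all derivations are in the Appendix.

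**(A)** Suppose $Er^{W_t}<\infty$ for some $r>1$. Then every compatible $q$ is at least $q_*$. If moreover $\alpha_i^{1/i}\to0$, as for every INAR($p$) process, then $q_*=q_X$ and the compatible values are exactly $[q_X,1]$.

**(B)** Suppose $W_t$ is Poisson. For arbitrary lags the compatible values are exactly $[q_*,1]$. For each of them $\{Z_t\}$ must have the law of the Poisson INAR($\infty$) process with lags $a_i(q)$ and mean $\mu/q$.

For geometric lags $\alpha_i=\beta\gamma^{i-1}$ one gets $q_*=q_X\beta/(\beta+\gamma)$. The representations in [2] are thus the only ones among all count processes.

From now on, in this section, immigration is Poisson. Thinning with probability $q$ adds white noise of variance $(1-q)\mu$, and this noise must fit under the observed spectrum. This is the familiar bound from signal extraction [10], and it requires
$$q\ \ge\ q_0:=1-\min_\omega f(\omega),\qquad f(\omega)=1+2\sum_{h\ge1}\rho_h\cos h\omega. \tag{3}$$
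We always have $0<q_0<q_*$. Indeed, $f$ is non-constant with average one, and
$$f=1-q_*+q_*\frac{1-|\hat a|^2}{|1-\hat a|^2},\qquad \hat a(\omega)=\sum_ha_h(q_*)e^{ih\omega},\quad|\hat a|<1.$$
For an underreported INAR(1) process with parameter $\alpha$, $q_*=q_X$ and $q_0=2\alpha q_X/(1+\alpha)$.

We now fix $q$, $q_X$ and the lags, and let $\mu$ grow with the immigration rate.

**(C)** Suppose $W_t$ is Poisson, the $\alpha_i$ decay at least exponentially, and $q_0<q<q_*$. There is $\delta>0$ such that, for every sufficiently large $\mu$, some stationary ergodic count process $\{Z_t\}$ satisfies
$$d_{\rm TV}\big\{(q\circ Z_t)_{t=1}^T,\ (\tilde X_t)_{t=1}^T\big\}\le Te^{-\delta\mu}\qquad\text{for all }T\ge1.$$

Consider tests based on $T$ consecutive observations that have level $0.05$ under every process $\{q\circ Z_t\}$ and power at least $0.95$ under $\{\tilde X_t\}$. Let $T(q,\mu)$ be the least $T$ for which such a test exists. The test may depend on $\mu$ and $\rho$.

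**(D)** Suppose $W_t$ is Poisson and the $\alpha_i$ decay at least exponentially. As $\mu\to\infty$,
$$T(q,\mu)=\begin{cases}O(1)&\text{if }q<q_0,\\ \exp\{\Theta(\mu)\}&\text{if }q_0<q<q_*,\\ \infty&\text{if }q\ge q_*.\end{cases}$$

Large counts therefore make the exact limit $q_*$ hard to certify. Take any 95% lower confidence bound for the reporting probability that is valid for all stationary ergodic latent processes. By (C), it exceeds a given $q\in(q_0,q_*)$ with probability at most $0.05+Te^{-\delta\mu}$. If $\log T=o(\mu)$, no such method asymptotically improves on the second-order bound (3). The boundary case $q=q_0$ and the constant in the exponent are not determined here.

## 3 Application to human papillomavirus cases in Girona

In the simplified form used in [2], the model fitted in [8] has $\alpha=0.52$, immigration rate $1.62$ and $q_X=0.33$. We treat these estimates as exact. By (A), no latent process reproduces the fitted law with a reporting probability below $0.33$. There can thus be at most about $3.0$ cases per reported case.

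The obstruction to smaller values can lie in very rare events. For $q=0.25$, equation (2) gives $a_2=-0.114$ and $\tau_2=0.428$, and the latent mean would be $m=4.455$. Equations (6) and (7) below then force
$$\Pr(Z_0=k,Z_1=0,Z_2=1)=e^{-m(1+\tau_1+\tau_2)}\frac{(m\tau_2)^{k-1}}{k!}\big\{(m\tau_2)^2+kma_2\big\}.$$
This first becomes negative at $k=8$, where it is about $-4\times10^{-7}$.

The Girona series has $\mu\approx1.1$, so the asymptotic statements do not apply to it. For a large population with the same $\alpha$ and $q_X$, they show that the attainable model-free limit is $q_0\approx0.226$, or about $4.4$ cases per reported case.

## Appendix: Derivation of statements (A)–(D)

### Generating functions

Write $s_t=1+x_t$, with finitely many $x_t\ne0$, and $G_Z(s)=E\prod_ts_t^{Z_t}$. Then $G_{q\circ Z}(1+x)=G_Z(1+qx)$. A generating function is determined by its values on an open box, so the law of $q\circ Z$ determines that of $Z$.

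For $S=\{t_1<\dots<t_k\}$ put $x^S=\prod_jx_{t_j}$ and $u(S)=\prod_{j<k}u_{t_{j+1}-t_j}$, and define $\rho(S)$ likewise. For an individual present at $t$, let $F_t$ be the expected product of the $s_r$ over its appearances $r\ge t$. Let $B_t$ be the same over $r>t$. Then
$$F_t=s_tB_t,\qquad B_t=1-A+\sum_i\alpha_iF_{t+i}=\sum_{S\subset(t,\infty)}u(\{t\}\cup S)\,x^S, \tag{4}$$
$$F_t-1=\sum_{S\ne\emptyset,\ \min S\ge t}u_{\min S-t}\,u(S)\,x^S. \tag{5}$$
If $g$ is the generating function of $W_t$, then $G_X=\prod_tg(F_t)$. For Poisson immigration, summing (5) over $t$ gives
$$G_{\tilde X}(1+x)=\exp\Big\{\mu\sum_{S\ne\emptyset}\rho(S)\,x^S\Big\}. \tag{6}$$

We also need the identity
$$\sum_{S\subset\{1,\dots,h\}}\rho(\{0\}\cup S)\,(x/q)^S=\tau_h(q)+a_h(q)s_h\qquad\text{if }s_1=\dots=s_{h-1}=0. \tag{7}$$
When $a_1,\dots,a_h$ are non-negative with sum at most one, both sides equal $B_0$ for an individual with these lags. Both sides are polynomials in $a_1,\dots,a_h$, so (7) holds in general.

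### Statement (A)

Suppose $q$ is compatible but not admissible. Then $c=q_X/q>1$, and $X$ has the law of $c^{-1}\circ Z$. Let $h$ be the first index with $a_h<0$ or $\tau_h<0$, and use only the variables $s_0,\dots,s_h$. With $\sigma=1-1/c$, we have
$$G_Z(s)=\prod_{t\le h}g(F_t)\qquad\text{on }[\sigma,1]^{h+1}, \tag{8}$$
where $F_t$ and $B_t$ are now evaluated at $cx$ in place of $x$. Thus $F_t=c(s_t-\sigma)B_t$ for $0\le t\le h$, and $F_t=B_t$ for $t<0$. The polynomial $B_0$ is the sum in (7).

*Extending (8).* Let $R\in(1,\infty]$ be the radius of convergence of $g$. We claim that $g$ extends to a positive real-analytic function on $(1-c,R)$. The one-dimensional case of (8) gives
$$g(1+y)=G_{Z_0}(1+y/c)\Big/\prod_{j\ge1}g(1+u_jy),\qquad-1<y<0.$$
The numerator is positive and analytic for $-c<y<0$, and $u_j\le A$ for $j\ge1$. An extension to $(1-r,R)$ therefore yields one to $(1-\min\{c,r/A\},R)$. Starting at $r=1$ and iterating proves the claim. By (5), $\sum_t|F_t-1|$ converges locally uniformly on $\mathbb C^{h+1}$. Hence the product in (8) is positive and analytic wherever all $F_t$ lie in $(1-c,R)$.

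Let $(s_1,\dots,s_h)\in(0,1]^h$. By the choice of $h$, the polynomials $B_1,\dots,B_h$ are probability generating functions, belonging to the lags $a_1,\dots,a_{h-1}$. So $F_1,\dots,F_h\in(1-c,1]$. If $F_0\in(1-c,R)$, the recursion (4) gives
$$1-c<F_t\le1-A+A\max(1,F_0)\qquad(t<0). \tag{9}$$
For $s_0$ close to $\sigma$, $F_0$ is close to zero. By analytic continuation, (8) holds for all such $s_0$ and all $(s_1,\dots,s_h)\in(0,1]^h$.

*The tail $\tau_h$.* If $B_0$ vanished at a point of $(0,1]^h$, the right side of (8) would not depend on $s_0$ there. But the left side is strictly increasing in $s_0$, since $\Pr(Z_0>0)>0$. As $B_0(1,\dots,1)=1$, it follows that $B_0>0$ on $(0,1]^h$. By continuity and (7), $\tau_h\ge0$. So $a_h<0$.

*The case $R=\infty$.* The product in (8) is entire. Hence the series $G_Z$ converges everywhere, and (8) holds everywhere. By (7), $B_0$ takes negative values on $(0,\infty)^h$, so it has a zero there. This gives the same contradiction as above.

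*The case $R<\infty$.* We use Pringsheim's theorem: a power series with non-negative coefficients and finite radius of convergence $r$ is singular at $r$. Fix $(s_1,\dots,s_h)\in(0,1]^h$. Then $F_0$ reaches $R$ at
$$s_0=s^*:=\sigma+R/(cB_0).$$
The product in (8) is analytic for $s_0\in[\sigma,s^*)$. At $s^*$ the factor $g(F_0)$ is singular. The product of the other factors is analytic and positive there, by (9) and $1-A+AR<R$. So the series $s_0\mapsto G_Z(s)$ has radius exactly $s^*$.

Its coefficients are non-decreasing in $s_h$, so $s^*$ is non-increasing and $B_0$ is non-decreasing in $s_h$. Letting $s_1,\dots,s_{h-1}\to0$ and using (7) gives $a_h\ge0$, a contradiction. This proves the first assertion.

*Rapidly decaying lags.* Suppose $q_X/c$ is admissible for some $c>1$. In terms of generating functions, (2) reads
$$c\,\alpha(z)=a(z)+(c-1)\,a(z)\alpha(z).$$
If $j$ is the first lag with $\alpha_j>0$, then $a_j=c\alpha_j$. Comparing coefficients gives $\alpha_{i+j}\ge(c-1)\alpha_j\alpha_i$ for all $i$, so $\limsup\alpha_i^{1/i}>0$. Thus $\alpha_i^{1/i}\to0$ implies $q_*=q_X$. Finally, every $q\ge q_X$ is compatible, with $Z=(q_X/q)\circ X$. ∎

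### Statement (B)

Necessity follows from (A). If $q$ is admissible, then $\sum_ia_i(q)<1$ because $\sum_h\rho_h<\infty$. By (6), the stated INAR($\infty$) process, thinned with probability $q$, has generating function $G_{\tilde X}$. Uniqueness holds because thinning is injective on laws. ∎

### Approximate inversion of thinning

The formal inverse of a thinned compound Poisson law is a signed compound Poisson measure. Such measures are classical approximations to probability laws, see e.g. [11]. Here we need an approximation in the opposite direction, with exponentially small error and in dimension proportional to $\mu$.

We combine the saddlepoint method [7] with the following form of the Brascamp–Lieb inequality [5]. If $\theta$ has density proportional to $e^{-V}$ on a convex set and $\nabla^2V\succeq\kappa I$, then $\operatorname{Var}\phi(\theta)\le\kappa^{-1}E|\nabla\phi(\theta)|^2$ for smooth $\phi$.

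**Lemma.** *Fix $q,\eta\in(0,1)$ and $M,r_0>0$. There is $\delta>0$ such that the following holds for all large $\mu$ and all $n\le\delta\mu$. Let $Y$ be a count vector of length $n$ with $G_Y(1+x)=e^{\mu P(x)}$, where $P(x)=\sum_{S\ne\emptyset}b_Sx^S$. Assume that*

- *(i) $Y$ is the sum of a vector of independent Poisson$(\eta\mu)$ variables and an independent count vector;*
- *(ii) $\nabla^2P(0)+q\operatorname{diag}\nabla P(0)\succeq\eta I$;*
- *(iii) $\sum_{S\ni t}|b_S|r_0^{|S|}\le M$ for every $t$.*

*Then $d_{\rm TV}(q\circ Z,Y)\le e^{-\delta\mu}$ for some count vector $Z$.*

*Proof.* The positive constants $C,\kappa$ may change from line to line and depend only on $q,\eta,M,r_0$. The constant $\delta\le1$ is chosen last. Call a quantity *negligible* if its modulus is at most $(C/\sqrt n)^ne^{-\kappa\mu}$.

*Step 1: local bounds.* For $1\le c\le1/q$ put $\psi_c(\zeta)=P\{c(e^\zeta-1)\}$, with the exponential taken coordinatewise, and let $\psi=\psi_{1/q}$. By (i) and (ii), $\nabla^2\psi_c(0)\succeq\eta I$. The entries of $m=\nabla\psi(0)$ lie in $[\eta,C]$, and $EY=q\mu m$.

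Choose $r_1>0$ with $(e^{2r_1}-1)/q\le r_0/2$. On $\max_t|\zeta_t|\le r_1$, Cauchy's estimate bounds the derivatives of order at most three of the term indexed by $S$ by $C|b_S|(r_0/2)^{|S|}$. This term involves only the variables in $S$. Hence $\|\nabla^2\psi_c\|\le C$ on this polydisc, and the suprema $M_{jkl}$ of $|\partial_{jkl}\psi_c|$ over it satisfy $\sum_{k,l}M_{jkl}\le C$ for each $j$.

We can therefore fix $r\in(0,\min\{1,r_1/2\})$ such that $\operatorname{Re}\nabla^2\psi_c(\zeta)\succeq\eta I/2$ whenever the Euclidean norm $|\zeta|$ is at most $2r$. Let $D\subset\mathbb R^n$ be the closed ball of radius $r$ about zero. Taylor's formula gives
$$\operatorname{Re}\psi_c(\xi+i\theta)\le\psi_c(\xi)-\eta|\theta|^2/4\qquad(\xi,\theta\in D). \tag{10}$$
The volume and surface area of $D$ are at most $(C/\sqrt n)^n$.

For $z\in\mathbb N_0^n$ and $\xi\in D$ define the real numbers
$$p(z,\xi)=(2\pi)^{-n}\int_D\exp\{\mu\psi(\xi+i\theta)-z\cdot(\xi+i\theta)\}\,d\theta,\qquad p(z)=p(z,0).$$
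Then
$$p(z,\xi)-p(z)\ \text{ is negligible whenever }\ \mu\psi(\xi)\le z\cdot\xi. \tag{11}$$
Indeed, the divergence theorem writes $\partial_yp(z,y\xi)$, $0\le y\le1$, as an integral over $\partial D$. By convexity $\mu\psi(y\xi)\le yz\cdot\xi$, so by (10) the integrand has modulus at most $e^{-\eta\mu r^2/4}$.

*Step 2: $p$ is almost non-negative.* Put $\varepsilon=\eta r/8$ and $\mathcal B=\{z\in\mathbb N_0^n:|z-\mu m|\le\varepsilon\mu\}$.

For $z\notin\mathcal B$, take $\xi$ of a small fixed length $\ell$ in the direction of $z-\mu m$. Then
$$\mu\psi(\xi)-z\cdot\xi\le-\varepsilon\ell\mu+C\ell^2\mu\le-\kappa\mu.$$
So $p(z)$ is negligible, by (10) and (11).

For $z\in\mathcal B$, the function $\psi(\xi)-z\cdot\xi/\mu$ vanishes at zero and is at least $\eta r^2/8$ on $\partial D$. Let $\xi$ be its minimizer in $D$. Then $\mu\nabla\psi(\xi)=z$, and (11) applies. We show that $p(z,\xi)>0$.

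Let $\theta$ have density proportional to $\exp\{\mu\operatorname{Re}\psi(\xi+i\theta)\}$ on $D$. Then $p(z,\xi)$ is a positive multiple of $E\cos\Phi(\theta)$, where
$$\Phi(\theta)=\mu\operatorname{Im}\psi(\xi+i\theta)-z\cdot\theta.$$
The density is even and $\Phi$ is odd, so $E\theta=0$ and $E\Phi=0$. The Brascamp–Lieb inequality holds with constant $2/(\eta\mu)$. Applied to $\theta_k$ and then to $\theta_k^2$, it gives $E\theta_k^2\le C/\mu$ and $E\theta_k^4\le C/\mu^2$. Next,
$$\partial_j\Phi=\mu\operatorname{Re}\{\partial_j\psi(\xi+i\theta)-\partial_j\psi(\xi)\}.$$
The linear Taylor term inside the braces is purely imaginary, so $|\partial_j\Phi|\le\mu\sum_{k,l}M_{jkl}|\theta_k\theta_l|$. Minkowski's inequality yields $E(\partial_j\Phi)^2\le C$. A third application of the Brascamp–Lieb inequality gives $E\Phi^2\le Cn/\mu$. For small $\delta$, therefore,
$$E\cos\Phi\ge1-E\Phi^2/2>0.$$

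Consequently $p^+=\max(p,0)1_{\mathcal B}$ differs from $p$ by a negligible amount, uniformly in $z$.

*Step 3: thinning $p$ almost gives $Y$.* Define
$$Kp(k)=\sum_{z\ge k}p(z)\prod_t\binom{z_t}{k_t}q^{k_t}(1-q)^{z_t-k_t}.$$
The weights sum over $z$ to $q^{-n}$, so $Kp-Kp^+$ is uniformly negligible. Summing the negative binomial series under the integral gives $Kp(k)=J(1/q)$, where
$$J(c)=(2\pi)^{-n}\int_DH\,d\theta,\qquad H=e^{\mu P(s-1)}\prod_t\frac{ce^{i\theta_t}}{s_t^{k_t+1}},\qquad s_t=1+c(e^{i\theta_t}-1).$$
Since $ce^{i\theta_t}=-i\,\partial s_t/\partial\theta_t$, the chain rule gives
$$\partial_cH=\sum_t\partial_{\theta_t}\Big\{H\,\frac{1-e^{-i\theta_t}}{ic}\Big\}.$$
For $c\ge1$ we have $|s_t|\ge1$. Thus (10) gives $|H|\le q^{-n}e^{-\eta\mu r^2/4}$ on $\partial D$. By the divergence theorem, $J(1/q)-J(1)$ is negligible.

Now $J(1)$ is the Fourier inversion integral for $\Pr(Y=k)$, restricted to $D$. By (i), $|Ee^{i\theta\cdot Y}|\le e^{-\kappa\mu|\theta|^2}$ on $[-\pi,\pi]^n$. The omitted part is thus at most $(C/\sqrt\mu)^ne^{-\kappa\mu}$, which is negligible as $n\le\mu$. So $Kp^+(k)-\Pr(Y=k)$ is negligible, uniformly in $k$.

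*Step 4: total variation.* The set $\mathcal C=\{k\in\mathbb N_0^n:|k-EY|\le2\mu\}$ has at most $(C\mu/\sqrt n)^n$ elements. Hence
$$\sum_{k\in\mathcal C}|Kp^+(k)-\Pr(Y=k)|\le(C\mu/n)^ne^{-\kappa\mu}. \tag{12}$$
This is at most $e^{-\kappa\mu/2}$ for small $\delta$, because $y\log(C/y)\to0$ as $y\to0$.

Let $U$ be either $Y$ or $q\circ z$ with $z\in\mathcal B$. For unit vectors $v$ and $0\le y\le r$ we have $Ee^{yv\cdot(U-EU)}\le e^{C\mu y^2}$, by Step 1 and Hoeffding's lemma respectively. The unit sphere has a $1/2$-net of at most $5^n$ points. Chernoff's bound along these directions gives
$$\Pr(U\notin\mathcal C)\le\Pr(|U-EU|>\mu)\le5^ne^{-\kappa\mu},$$
which is again exponentially small for small $\delta$.

Since $K$ preserves total mass, this and (12) show that $p^+$ has mass $1+O(e^{-\kappa\mu})$, and that $Kp^+$ has mass $O(e^{-\kappa\mu})$ outside $\mathcal C$. Let $Z$ have law proportional to $p^+$, and decrease $\delta$ once more. ∎

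### Statement (C)

We split $\{\tilde X_t\}$ into independent pieces on overlapping windows of length proportional to $\mu$, and apply the Lemma to each piece. Note that $\rho_h$ decays exponentially, since $\sum_i\alpha_iz^i<1$ for some $z>1$.

*The pieces.* By (B) with $q=1$, we may regard $\{\tilde X_t\}$ as a completely observed Poisson INAR($\infty$) population with renewal sequence $\rho$. Put $\nu=1/\sum_{h\ge0}\rho_h$. Births occur at rate $\nu\mu$, and births of individuals that appear only once occur at rate $\nu^2\mu$. Fix $\epsilon=\min(\nu^2,q-q_0)$. By Poisson splitting, we set aside individuals of the latter kind at rate $\epsilon\mu$.

For an integer $L$ let $I_k=\{(k-1)L,\dots,(k+2)L-1\}$. Put $w(t)=\cos^2\{\pi t/(2L)\}$ for $|t|\le L$, and $w(t)=0$ otherwise. Each time lies in three windows, and $\sum_kw(t-kL)=1$.

Assign each individual that was set aside to one of its three windows, uniformly at random. Assign any other individual born at $t$ to window $k$ with probability $w(t-kL)$. Let $Y^{(k)}$ count the appearances within $I_k$ of the individuals assigned to window $k$. These vectors are independent and, up to translation, identically distributed. By (5), $Y^{(0)}$ has generating function $e^{\mu P}$ with
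$$P(x)=\sum_{\emptyset\ne S\subset I_0}\bar w(\min S)\rho(S)x^S+\epsilon\sum_{t\in I_0}\{\tfrac13-w(t)\}x_t,\qquad\bar w(t)=\nu\sum_{j\ge0}\rho_jw(t-j).$$

*The conditions of the Lemma.* We verify them with $\eta=q\epsilon/4$ and constants independent of $L$. The individuals set aside give (i). Condition (iii) holds with $r_0=\nu/2$, because $0\le\bar w\le1$ and
$$\sum_{S\ni t}\rho(S)r_0^{|S|}\le r_0\Big\{\sum_{j\ge0}(r_0/\nu)^j\Big\}^2=4r_0.$$

The matrix in (ii) has off-diagonal entries $\bar w(\min\{t,t'\})\rho_{|t-t'|}$ and diagonal entries $q\{\bar w(t)-\epsilon w(t)+\epsilon/3\}$. The function $\sqrt w$ is $\pi/(2L)$-Lipschitz, and $\sum_jj\rho_j<\infty$. So, up to a symmetric matrix with absolute row sums $O(1/L)$, the entries are
$$\sqrt{w(t)w(t')}\,\big\{\rho_{|t-t'|}-(1-q+q\epsilon)1_{t=t'}\big\}+\frac{q\epsilon}3\,1_{t=t'}.$$
The Toeplitz matrix of $\rho$ has eigenvalues at least $\min f=1-q_0\ge1-q+q\epsilon$. The first term is therefore positive semidefinite, and (ii) holds for large $L$.

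*Assembling the latent process.* Take $L=\lfloor\delta\mu/3\rfloor$, with $\delta$ from the Lemma. Place independent copies of the vector supplied by the Lemma on the windows $I_k$, and let $Z'$ be their sum.

Any $T$ consecutive times meet at most $3T$ windows. The process $\sum_kY^{(k)}$ differs from $\tilde X$ only by omitting some appearances that occur more than $L$ steps after birth. On these $T$ times, the total variation distance between $q\circ Z'$ and $\tilde X$ is thus at most
$$3Te^{-\delta\mu}+T\nu\mu\sum_{j>L}\rho_j\le Te^{-\delta'\mu}$$
for some $\delta'>0$ and all large $\mu$.

The process $Z'$ is stationary and ergodic under the shift by $L$. Translating it by an independent uniform element of $\{0,\dots,L-1\}$ makes it stationary and ergodic under the unit shift. The bound is preserved because $\tilde X$ is stationary. ∎

### Statement (D)

For $q\ge q_*$, (B) shows that the law of $\tilde X$ belongs to the null hypothesis, so no test exists. For $q_0<q<q_*$, (C) gives $0.9\le T(q,\mu)e^{-\delta\mu}$.

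It remains to construct the tests. Both use $N$ consecutive blocks of a fixed length $n$. To bound their level, it suffices to consider deterministic latent sequences $z$.

*A test of exponential length for $q<q_*$.* As $q$ is not admissible, there are $h$ and $s_h\ge0$ with $\tau_h+a_hs_h<0$. Let $n=h+1$ and $x=(0,-1,\dots,-1,s_h-1)$. Let $x'$ be $x$ with its initial coordinate replaced by one. For a block $k=(k_0,\dots,k_h)$ put
$$\phi(k)=\prod_t(1+x'_t/q)^{k_t}-\prod_t(1+x_t/q)^{k_t}.$$
For every $z$,
$$E\phi(q\circ z)=\prod_t(1+x'_t)^{z_t}-\prod_t(1+x_t)^{z_t}\ge0.$$
Under $\tilde X$ the two products have expectations given by (6). By (7), their logarithms differ by $\mu(\tau_h+a_hs_h)/q<0$. So $E\phi=-\Delta$ with $\Delta\ge e^{-C\mu}$ for $\mu\ge1$.

By (6), two such products on different blocks have covariance equal to the product of their means times $e^{\mu d}-1$. Here $d$ collects the sets $S$ that meet both blocks. It satisfies $|d|\le C\sum\rho_{|t-t'|}$, with $t$ ranging over one block and $t'$ over the other. As $\rho$ is summable, the average $\bar\phi$ over $N$ blocks has variance at most $e^{C\mu}/N$ under $\tilde X$.

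For a constant $\Lambda\ge1$, reject when $\bar\phi\le-\Delta/2$ and all observations are at most $\Lambda\mu$. If some $z_t>2\Lambda\mu/q$, Chebyshev's inequality bounds the rejection probability by $2/(\Lambda\mu)$. Otherwise the values of $\phi$ on the blocks are independent, have non-negative means and are bounded by $e^{C\Lambda\mu}$.

Take $N=\lceil e^{C'\Lambda\mu}\rceil$, with $C'$ large and independent of $\Lambda$. By Chebyshev's inequality the level tends to zero, and so does $\Pr(\bar\phi>-\Delta/2)$ under $\tilde X$. Finally, $\tilde X_t$ is Poisson$(\mu)$, so
$$\Pr\Big(\max_{t\le nN}\tilde X_t>\Lambda\mu\Big)\le nN(e/\Lambda)^{\Lambda\mu}\to0$$
if $\log\Lambda>C'+1$. The power thus tends to one.

*A test of bounded length for $q<q_0$.* The smallest eigenvalue of the $n\times n$ Toeplitz matrix of $\rho$ tends to $\min f<1-q$. Choose $n$ and a unit vector $v$ with $\sigma_v^2=\sum_{t,t'}v_tv_{t'}\rho_{|t-t'|}<1-q$. For the $j$th block $k$ put $V_j=\mu^{-1/2}\sum_tv_t(k_t-\mu)$. Let $p_0<p_1$ be the probabilities of $[-1,1]$ under centred normal laws with variances $1-q$ and $\sigma_v^2$ respectively.

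Reject when all observations are within $\mu^{2/3}$ of $\mu$, and $|V_j|\le1$ for at least $N(p_0+p_1)/2$ blocks.

By (6), the finite-dimensional distributions of $(\tilde X_t-\mu)/\sqrt\mu$ converge to those of the centred Gaussian process with covariance $\rho$, which is ergodic. For large fixed $N$, the limiting power therefore exceeds $0.95$.

Under the null hypothesis, suppose first that $|qz_t-\mu|>2\mu^{2/3}$ for some $t$. Then the rejection probability is $o(1)$, uniformly in $z$, by Chebyshev's inequality. Otherwise the $V_j$ are independent with variances $1-q+o(1)$. The Berry–Esseen theorem [6] gives $\Pr(|V_j|\le1)\le p_0+o(1)$ uniformly, since shifting a centred normal law cannot increase the mass of $[-1,1]$. By Chebyshev's inequality the level is at most $N^{-1}(p_1-p_0)^{-2}+o(1)$. This is below $0.05$ for large fixed $N$ and large $\mu$. ∎

## References

[1] AA Alzaid and MA Al-Osh. An integer-valued $p$th-order autoregressive structure (INAR($p$)) process. *J Appl Probab*, 27:314–324, 1990.

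[2] J Bracher. Comment on "Under-reported data analysis with INAR-hidden Markov chains". *Stat Med*, 38:893–898, 2019. arXiv:1812.06688.

[3] J Bracher. A new INARMA(1,1) model with Poisson marginals. In *Stochastic Models, Statistics and Their Applications*, 323–333. Springer, 2019.

[4] J Bracher and L Held. A marginal moment matching approach for fitting endemic-epidemic models to underreported disease surveillance counts. *Biometrics*, 77:1202–1214, 2021.

[5] HJ Brascamp and EH Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J Funct Anal*, 22:366–389, 1976.

[6] W Feller. *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd edition, Section XVI.5. Wiley, 1971.

[7] HE Daniels. Saddlepoint approximations in statistics. *Ann Math Statist*, 25:631–650, 1954.

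[8] A Fernández-Fontelo, A Cabaña, P Puig and D Moriña. Under-reported data analysis with INAR-hidden Markov chains. *Stat Med*, 35:4875–4890, 2016.

[9] J Fingold and JJ Slater. Sequential importance sampling for thinned count autoregressions via latent Gaussian transformations. arXiv:2608.14898, 2026.

[10] SC Hillmer and GC Tiao. An ARIMA-model-based approach to seasonal adjustment. *J Am Stat Assoc*, 77:63–70, 1982.

[11] B Roos. Refined total variation bounds in the multivariate and compound Poisson approximation. arXiv:1509.04167, 2015.

[12] N Yannaros. The inverses of thinned renewal processes. *J Appl Probab*, 25:822–828, 1988.
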